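\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Ord}{Ord}

\title{Autobahn on Orderings:\\ A Short Proof of Permutation Equivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Thiede, Zhou and Kondor that
automorphism-based graph neural networks (Autobahn) are permutation equivariant.
We read each activation as a function on the orderings of a neuron's nodes.
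Narrowing and promotion, the two operations that carry information between
neurons, then merge into one average over the orderings with a given prefix.
This average involves no arbitrary choices, and its equivariance is a change of
variable. The theorem follows by induction on the layers. The proof covers
arbitrary templates, activations and symmetric aggregation functions, and shows
which of the theorem's three hypotheses are needed.
\end{abstract}

\section{Introduction}

Graph neural networks are a standard tool for learning from molecules and other
relational data. To store a graph we must number its nodes, but a network's
predictions should not depend on the numbering. This is easy to check when each
neuron holds a vector attached to one node. It takes more care when neurons are
attached to subgraphs, since renumbering then moves the neurons and also
rearranges the data inside each of them.

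The Autobahn networks of Thiede, Zhou and Kondor~\cite{autobahn} are of the
second kind, and their main theorem gives conditions for permutation
equivariance. Its proof lifts each of a neuron's four steps to the symmetric
group of the whole graph, giving twelve substeps. Every subgraph and every
intersection carries an arbitrary numbering, and the proof follows the
permutations that reconcile these numberings through nested narrowings and
promotions.

Several other works pass from local to global symmetry. Kondor et
al.~\cite{ccn} do so for compositional networks. The closest results are
those of de~Haan et al.~\cite[Theorem~1]{ngn} for natural graph networks and
of Hands et al.~\cite[Theorem~1]{ptensors} for $P$-tensors; see also
Maruyama's transporter law~\cite{maruyama}. These three results concern linear
messages, and reduce equivariance of a layer to the compatibility of each
message with relabeling. To apply them to Autobahn one must still prove this
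compatibility for narrowing and promotion, which is where most of the original
argument is spent, and then treat aggregation and template matching.

In this work, we show that the numberings cancel from the message itself.
Narrowing followed by promotion has a closed form that only tests whether two
lists of nodes begin in the same way (Lemma~\ref{lem:prefix}), and renaming the
nodes cannot affect that test. The proof then consists of this lemma and one
induction. It needs no lift to the global symmetric group, no transformation
laws for intermediate activations, and no result from the works above.

\section{Permutation Equivariance}\label{sec:equivariance}

Let $\G$ be a graph on $[n]=\{1,\ldots,n\}$ with adjacency matrix $A$ and node
labels $B$. For a set $U$ of $m$ nodes, let $\Ord(U)$ be its set of
\emph{orderings}: the lists $x=(x_1,\ldots,x_m)$ containing each node of $U$
once. An \emph{activation} on $U$ is a function $f\colon\Ord(U)\to\RR^d$. For
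instance, node labels give $f(x)=B_{x_1}$ and edge weights give
$f(x)=A_{x_1x_2}$.

A bijection $\sigma$ between node sets renames each node $v$ as $\sigma(v)$. We
write $\sigma\G$ for a renamed graph, with its labels carried along. On
orderings and activations we set
\[
  \sigma x=(\sigma(x_1),\ldots,\sigma(x_m)),
  \qquad (\sigma f)(\sigma x)=f(x).
\]
Renaming respects composition: $(\tau\sigma)f=\tau(\sigma f)$. This is
transport of structure as in Joyal's species~\cite{joyal}. Functions of
orderings, and of their first few entries, also underlie Janossy and relational
pooling~\cite{janossy,rp}.

\subsection{Activations as arrays}\label{ssec:arrays}

In~\cite{autobahn}, following~\cite{kt}, a neuron numbers its nodes as
$w_1,\ldots,w_m$ and stores an array indexed by the symmetric group $\Sym_m$.
This is the same data as an activation in our sense:
\begin{equation}\label{eq:dictionary}
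  g\in\Sym_m \text{ stands for the ordering that has $w_i$ in position $g(i)$.}
\end{equation}
When $w_i=i$ and $\sigma\in\Sym_m$, the array of $\sigma f$ is
$g\mapsto f(g\sigma)$. This is the action $T_\sigma$ used in the original
proof.\footnote{See Section~1 of the supplement to~\cite{autobahn}. The main
text there prints the product in the opposite order. We use the supplement's
order, which is the one that agrees with the permutation of node labels.}

\section{Autobahn}\label{sec:autobahn}

Each neuron $a$ of an Autobahn is attached to a subgraph $\G_a$ of $\G$, called
its local graph, with node set $V_a$. The local graph is isomorphic to a
template $\T$ on $[m]$, and may have directed or colored edges. We recall the
neuron's operations from~\cite{autobahn} and then state the theorem.

\subsection{Convolution on a template}

The group $\Aut(\T)$ acts freely on $\Ord([m])$. Choosing an ordering $r_c$ in
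each orbit turns an activation $h$ into functions $u\mapsto h(ur_c)$ on
$\Aut(\T)$, which serve as channels. A convolution with weights $K$, biases
$\beta$ and pointwise nonlinearity $\nu$ sends $h$ to the activation
\[
  ur_c\;\longmapsto\;\nu\Big(\beta_c+\sum_{c'}\sum_{v\in\Aut(\T)}
     K_{cc'}(v)\,h(uv^{-1}r_{c'})\Big).
\]
For $\alpha\in\Aut(\T)$, replacing $h$ by $\alpha h$ has the same effect as
replacing $u$ by $\alpha^{-1}u$. Any composition $\Psi$ of such maps therefore
obeys
\begin{equation}\label{eq:conv}
  \Psi(\alpha h)=\alpha\Psi(h)\qquad\forall\alpha\in\Aut(\T).
\end{equation}
We use only~\eqref{eq:conv}, so other equivariant linear maps and
nonlinearities are also allowed.

\subsection{Messages between neurons}

Neurons communicate through the nodes they share, using two operations on
arrays.

\begin{definition}[\cite{autobahn}]\label{def:transfer}
Let $C=\{w_{i_1},\ldots,w_{i_k}\}$ be a subset of $\{w_1,\ldots,w_m\}$,
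numbered in the order shown, and choose $t\in\Sym_m$ with $t(i_p)=p$ for
$p\le k$. Write $(u,s)\in\Sym_m$ for the permutation acting as $u\in\Sym_k$ on
the first $k$ positions and as $s\in\Sym_{m-k}$ on the rest. The
\emph{narrowing} of $f\colon\Sym_m\to\RR^d$ and the \emph{promotion} of
$e\colon\Sym_k\to\RR^d$ are
\[
  f\dn(u)=\frac{1}{(m-k)!}\sum_{s\in\Sym_{m-k}}f\big((u,s)t\big),
  \qquad
  e\up(g)=\begin{cases}
    e(u)&\text{if $g=(u,s)t$ for some $u,s$,}\\
    0&\text{otherwise.}
  \end{cases}
\]
\end{definition}

Let $f$ be an activation on $W\subseteq[n]$. Its \emph{message} $M_Uf$ to an
overlapping set $U\subseteq[n]$ is obtained by narrowing $f$ to $U\cap W$ and
promoting the result to $U$. This requires numberings of three sets and two
choices of $t$. None of them affects the result.

\begin{lemma}\label{lem:prefix}
Let $k=|U\cap W|$. For every $x\in\Ord(U)$,
\begin{equation}\label{eq:prefix}
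  (M_Uf)(x)=\frac{1}{(|W|-k)!}
  \sum_{\substack{y\in\Ord(W)\\ (y_1,\ldots,y_k)=(x_1,\ldots,x_k)}}f(y).
\end{equation}
Consequently, $M_{\sigma U}(\sigma f)=\sigma(M_Uf)$ for every
$\sigma\in\Sym_n$.
\end{lemma}

We prove this in Section~\ref{supp:prefix} of the Supplement. As an example,
take $W=\{1,2,3,4\}$ and $U=\{1,2,5\}$. The message at $(2,1,5)$ is the mean of
$f(2,1,3,4)$ and $f(2,1,4,3)$. At $(1,5,2)$ it is zero, since no ordering of
$W$ begins with $1,5$. The coefficients in~\eqref{eq:prefix} depend only on
equalities between nodes, which is also the mechanism behind the equivariant
layers of Maron et al.~\cite{maron}.

\subsection{Equivariance of the network}

Layer $0$ holds the input data, such as node or edge labels, and these
activations are renamed along with the graph. A neuron $a$ in a later layer
performs the following steps, labeled as in~\cite{autobahn}.
\begin{description}
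\item[T1, T2.] Form the multiset $\M_a$ of messages $M_{V_a}f_b$, one from each
  neuron $b$ of the previous layer with $V_b\cap V_a\neq\emptyset$.
\item[T3.] Aggregate them into an activation $h_a$ on $V_a$ by applying a
  symmetric function to their arrays.
\item[T4.] Choose any isomorphism $\mu\colon\G_a\to\T$ and output
  $f_a=\mu^{-1}\Psi(\mu h_a)$.
\end{description}
The \emph{parameters} of the neuron are its template, its aggregation function
and $\Psi$. We call the aggregation \emph{pointwise} if $h_a(x)$ is a fixed
symmetric function of the values of the messages at $x$. This includes sums,
averages, maxima, and the symmetric polynomials treated in the original proof.

\begin{theorem}[{\cite[Theorem~1]{autobahn}}]\label{thm:main}
Suppose an Autobahn satisfies the following conditions.
\begin{enumerate}
\item For every $\sigma\in\Sym_n$, the neurons on $\G$ correspond one-to-one,
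  layer by layer, to those on $\sigma\G$. The counterpart $\sigma a$ of $a$ has
  the same parameters as $a$ and has local graph $\sigma\G_a$.
\item Permuting $\G$ while fixing each node of $V_a$ leaves the output of $a$
  unchanged.
\item Permuting $\G$ by any $\rho$ that moves only nodes of $V_a$ changes the
  output of $a$ to $\rho f_a$.
\end{enumerate}
Then the network is permutation equivariant: for every neuron $a$,
\begin{equation}\label{eq:main}
  f_{\sigma a}=\sigma f_a\qquad\forall\sigma\in\Sym_n.
\end{equation}
\end{theorem}

In Conditions~2 and~3 the neuron stays on $V_a$ and keeps its numbering of that
set, while the graph is permuted. No relation is assumed between the
numberings or matchings chosen by $a$ and $\sigma a$ in~\eqref{eq:main}. The
proof is in Section~\ref{supp:main} of the Supplement.

The original proof expresses its conclusion using the promotion of each
activation to $\Sym_n$, which is $F_a=M_{[n]}f_a$. That form,
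$F_{\sigma a}=T_\sigma F_a$, follows from~\eqref{eq:main} and
Lemma~\ref{lem:prefix} with $U=[n]$. Likewise, \eqref{eq:main} shows that any
readout depending only on the multiset of values $f_a(x)$ in the last layer is
permutation invariant.

\subsection{Role of the three conditions}

Our proof never uses Condition~2, and uses Condition~3 only for aggregation
that is not pointwise. (For symmetric polynomials, the original argument makes
no explicit use of them either.) In general Condition~3 cannot be dropped. An
aggregation function could return, as a constant function, the mean of the
array entries at the identity permutation. A neuron could then output the label
of whichever node it had numbered first.

In~\cite{autobahn}, Condition~1 asks that every neuron have a counterpart and
leaves the words ``one-to-one'' implicit. They are automatic if no two neurons
of a layer share both local graph and parameters: counterparts are then unique,
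and $\sigma^{-1}$ gives the inverse correspondence. If duplicates are allowed,
they must be counted for the theorem to be true. Take two isolated nodes
labeled $1$, and give the first two identical input neurons and the second only
one. Every neuron has a counterpart and Conditions~2 and~3 are vacuous, yet
summing the messages at each node gives $2$ at the first and $1$ at the second.

\section{Paths and cycles in molecular graphs}

The molecular architecture of~\cite{autobahn} places a neuron on every directed
path and directed cycle of certain lengths, with one set of weights per
template in each layer. Renaming the atoms maps these subgraphs bijectively to
those of the renamed molecule, which is Condition~1. The input $f_a(x)$ records
the type of the atom $x_1$ and of the bond, if any, leaving $x_1$ along $\G_a$,
so it is renamed with the graph. Messages are summed, so aggregation is
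pointwise and equivariance needs no further check.

\section{Conclusion}

We have given an elementary proof that Autobahn networks are permutation
equivariant. Once activations are read as functions on orderings, a message is
an average over the orderings with a common prefix, and renaming the graph
renames every message. With pointwise aggregation, the only choice left is the
matching to the template, which the convolution absorbs. A designer who uses
such aggregation needs to check only that the selection of subgraphs and the
sharing of parameters do not depend on the names of the nodes.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplement}\end{center}

\section{Proof of the prefix formula}\label{supp:prefix}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
In the notation of Definition~\ref{def:transfer}, read $g\in\Sym_m$ and
$u\in\Sym_k$ as orderings of the large set and of $C$,
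using~\eqref{eq:dictionary}. The node $w_{i_p}$ has position $g(i_p)$ in the
first and $u(p)$ in the second. Since $i_p=t^{-1}(p)$,
\[
  g\text{ begins with }u
  \iff gt^{-1}(p)=u(p)\text{ for all }p\le k
  \iff g=(u,s)t\text{ for a unique }s.
\]
Thus narrowing from $W$ to $C=U\cap W$ averages $f$ over the orderings of $W$
that begin with a given ordering of $C$. Promotion to $U$, evaluated at $x$,
reads off this average at $(x_1,\ldots,x_k)$ if these nodes form $C$, and gives
zero otherwise. In the latter case one of them lies outside $W$, so the sum
in~\eqref{eq:prefix} is empty. This proves~\eqref{eq:prefix}.

Finally, $\sigma$ preserves $|W|$ and $k$, and $\sigma x,\sigma y$ share their
first $k$ entries exactly when $x,y$ do. Since $(\sigma f)(\sigma y)=f(y)$, the
sums for $(M_{\sigma U}(\sigma f))(\sigma x)$ and $(M_Uf)(x)$ agree term by
term.
\end{proof}

\section{Proof of the equivariance theorem}\label{supp:main}

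We prove~\eqref{eq:main} by induction on the layer, for all $\sigma$ at once.
It holds in layer $0$ because the input is renamed with the graph. Let $a$ be a
neuron in a later layer, and assume~\eqref{eq:main} for the layer before it.

\subsection{The messages are equivariant}

We reindex the senders, as in the local-to-global arguments
of~\cite{ccn,ngn,ptensors}. By Condition~1, $b\mapsto\sigma b$ is a bijection
from the neurons of the previous layer that overlap $a$ to those that overlap
$\sigma a$. By the induction hypothesis and Lemma~\ref{lem:prefix}, the message
from $\sigma b$ to $\sigma a$ is
$M_{\sigma V_a}(\sigma f_b)=\sigma(M_{V_a}f_b)$. Hence
\begin{equation}\label{eq:messages}
  \M_{\sigma a}=\sigma\M_a\qquad\forall\sigma\in\Sym_n.
\end{equation}

\subsection{The output is equivariant}

\paragraph{Pointwise aggregation.}
Here~\eqref{eq:messages} gives $h_{\sigma a}=\sigma h_a$, and we finish with
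the matching calculation from Section~2 of the supplement to~\cite{autobahn}.
Let $\mu$ and $\mu'$ be the isomorphisms chosen by $a$ and $\sigma a$ in T4.
Then $\alpha=\mu'\sigma\mu^{-1}$ is an automorphism of $\T$, so
by~\eqref{eq:conv},
\begin{equation}\label{eq:matching}
  \mu'f_{\sigma a}=\Psi(\mu'\sigma h_a)=\Psi(\alpha\mu h_a)
  =\alpha\Psi(\mu h_a)=\alpha\mu f_a=\mu'\sigma f_a.
\end{equation}
Cancelling $\mu'$ gives~\eqref{eq:main}.

\paragraph{Arbitrary aggregation.}
The same calculation applies with Condition~3 in place of~\eqref{eq:conv}.
Write $D_a=(\G_a,\M_a)$ for the input to $a$, so that
$D_{\sigma a}=\sigma D_a$ for all $\sigma$ by~\eqref{eq:messages}. If
$\lambda\colon V_a\to[m]$ is the numbering used by $a$, then T3 and T4 compute
$\lambda f_a=R(\lambda D_a)$ for a function $R$ that depends only on the
parameters. (The choice of matching in T4 has no effect,
by~\eqref{eq:matching} with $\sigma$ the identity.) Let $\lambda'$ be the
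numbering used by $\sigma a$, and let $\rho$ act as $\lambda^{-1}\lambda'\sigma$
on $V_a$ and fix all other nodes. Condition~3 says that
$R(\lambda D_{\rho a})=\lambda\rho f_a$. Therefore
\[
  \lambda'f_{\sigma a}=R(\lambda'\sigma D_a)=R(\lambda\rho D_a)
  =R(\lambda D_{\rho a})=\lambda\rho f_a=\lambda'\sigma f_a.
\]
Cancelling $\lambda'$ gives~\eqref{eq:main} and completes the proof of
Theorem~\ref{thm:main}. \qed

\end{document}
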